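# Irreducible constraint sets and collinear solutions in convex integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many constraints are needed to certify that a system of convex inequalities in $n$ integer variables has no $k$ collinear solutions. We prove that $4^n-2^n$ constraints suffice for every $k\ge2$. For all $n\ge1$ and $k\ge15$ this number cannot be reduced, even for linear systems. This determines the optimal constant in a Helly-type theorem of Dillon and Soberón, which was known only to lie between $n2^n$ and $4^n$. For fixed $k$, the number of constraints needed is $4^{n-o(n)}$ if and only if $k\ge5$. For $k=3$ it lies between $(9/4)^n$ and $(2\sqrt2)^n$, up to polynomial factors. We also show that a system with more than $(k-1)^n+4^n-2^n$ necessary constraints has $k$ collinear solutions. The base $k-1$ replaces the base $k+1$ in a theorem of Obuchowska, and it is best possible for every $k\ge5$.

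**Keywords** Convex integer programming · Irreducible subsystem · Doignon–Bell–Scarf theorem · Helly number · Lattice diameter

## 1 Introduction

Consider the system

$$f_i(x)\le0,\quad i\in J=\{1,2,\dots,m\},\quad x\in\mathbb Z^n, \tag{1}$$

where the functions $f_i:\mathbb R^n\to\mathbb R$ are convex, and let $\mathcal G$ be its set of solutions. A constraint is *necessary* if deleting it enlarges $\mathcal G$. We call the system *$k$-irreducible* if it has no $k$ collinear solutions but each of its proper subsystems does. Let $h(n,k)$ be the largest number of constraints in a $k$-irreducible system. Equivalently, $h(n,k)$ is the least number $h$ such that every system without $k$ collinear solutions has a subsystem of at most $h$ constraints with the same property.

For $k=1$ the $k$-irreducible systems are the irreducible infeasible ones, and the theorem of Doignon [9], Bell [6] and Scarf [13] gives $h(n,1)=2^n$. Obuchowska [11] studied this bound for a class of convex integer programs. She went on to relate the number of constraints to collinear solutions: in her class, a system with more than $(k+1)^n$ necessary constraints has $k$ solutions on a line [11, Theorem 5].

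Most later work counts solutions regardless of their position. Aliev, Bassett, De Loera and Louveaux [1] bounded the number of constraints needed to preserve a solution set of given cardinality, and their bounds were improved in [4,7]. Their results give $h(n,2)=2^{n+1}-2$. The largest number of collinear integer points in a set, minus one, is its *lattice diameter*; see [3] for algorithms and references. Arun and Dillon [2] estimated, in fixed dimension, the number of vertices of an integer polytope with a given lattice diameter.

The work closest to ours is that of Dillon and Soberón [8]. They proved that $h(n,k)\le4^n$ for all $k$, so that collinear solutions, unlike the number of solutions, admit certificates of size independent of $k$. They also proved that $h(n,3)\ge n2^n$, extending a planar example of Averkov, and they left open whether $4^n$ is optimal. To the best of our knowledge, this exponential gap has not been narrowed since.

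Our main result closes the gap. We prove that $h(n,k)\le4^n-2^n$ for all $k\ge2$, and that

$$h(n,k)=4^n-2^n\qquad\text{for all } n\ge1 \text{ and } k\ge15 .$$

The upper bound refines the argument of [8]. The main work is the matching construction, in which the threshold for $k$ does not depend on the dimension. For smaller $k$ we obtain the following bounds.

| $k$ | lower bound for $h(n,k)$ | upper bound for $h(n,k)$ |
|---|---|---|
| $3$ | $(9/4)^n/(16(n+1))-2^n$ | $2(2\sqrt2)^n$ |
| $4$ | $3^{n-1}/(4\sqrt n)$ | $2(2\sqrt3)^n$ |
| $5,\ 6$ | $4^{n-1}/(4\sqrt n)$ | $4^n-2^n$ |
| $7,\dots,14$ | $4^{n-1}$ | $4^n-2^n$ |

Thus the exponential growth rate of $h(n,k)$ equals $4$ precisely when $k\ge5$. For $k=3$, neither of the bounds in [8] has the correct growth rate.

Section 2 expresses $h(n,k)$ in terms of integer polytopes. Section 3 contains the upper bounds and the exact value, and Section 4 the lower bounds for small $k$. In Section 5 we return to the theorem of Obuchowska and show that, for $k\ge5$, its correct base is $k-1$.

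## 2 Auxiliary results

From now on $k\ge2$ and $s=k-1$. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ denotes the characteristic vector of $S\subseteq[n]$. An *integer polytope* is the convex hull of a finite nonempty subset of $\mathbb Z^n$.

**Definition 1** A *chord* is a pair of distinct points of $\mathbb Z^n$ that are congruent modulo $s$.

A convex set that contains $k$ collinear integer points contains $k$ consecutive ones $a,a+v,\dots,a+sv$. Hence it contains $k$ collinear integer points if and only if it contains a chord. This observation underlies [11, Theorem 5] and [12].

**Definition 2** An integer polytope $P$ is *thin* if every chord in $P$ has a vertex of $P$ as an endpoint. Let $\nu(P)\le s^n$ be the number of residue classes modulo $s$ that meet $P\cap\mathbb Z^n$. The *excess* of $P$ is $\operatorname{ex}(P)=|P\cap\mathbb Z^n|-\nu(P)$.

If the chords in $P$ are pairwise disjoint, then $\operatorname{ex}(P)$ is their number. If $P$ is thin, its non-vertex integer points are pairwise incongruent. We can then choose a partition

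$$P\cap\mathbb Z^n=K\cup X, \tag{2}$$

where $K$ contains all non-vertex points and exactly one point of each class that meets $P$. The set $X$ consists of vertices, and $|X|=\operatorname{ex}(P)$.

The first lemma is a version of the expansion argument of Bell [6] and Hoffman [10]; compare [4, Theorem 2] and [7, Lemma 2.3].

**Lemma 1** *Let $\mathcal W$ be a family of finite nonempty subsets of $\mathbb Z^n$, and let $R_1,\dots,R_m\subseteq\mathbb R^n$ be convex, $m\ge1$. Suppose that $\bigcap_jR_j$ contains no member of $\mathcal W$, while $\bigcap_{j\ne i}R_j$ contains one for every $i$. Then there is an integer polytope $P$ with distinct vertices $x^1,\dots,x^m$ such that $K=(P\cap\mathbb Z^n)\setminus\{x^1,\dots,x^m\}$ contains no member of $\mathcal W$, while $K\cup\{x^i\}$ contains one for every $i$.*

*Proof* Call a tuple $(Z;R_1,\dots,R_m)$ admissible if $Z$ is the set of integer points of an integer polytope, the sets $R_j$ are convex, $Z\cap\bigcap_jR_j$ contains no member of $\mathcal W$, and each $Z\cap\bigcap_{j\ne i}R_j$ contains one. Admissible tuples exist by the hypothesis. Choose one with $|Z|$ minimal.

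Admissibility gives $Z\not\subseteq R_1$, so some vertex $x^1$ of $\operatorname{conv}Z$ lies outside $R_1$. Put $Z'=Z\setminus\{x^1\}$ and $R_1'=\operatorname{conv}Z'$. Then $R_1'\cap\mathbb Z^n=Z'\supseteq Z\cap R_1$.

Suppose that $Z'\cap\bigcap_{j\ne1}R_j$ contains a member of $\mathcal W$. For $i\neq1$, the member contained in $Z\cap\bigcap_{j\ne i}R_j$ lies in $R_1$ and so avoids $x^1$. Thus $(Z';R_1,\dots,R_m)$ is admissible, contrary to the choice of $Z$. It follows that $(Z;R_1',R_2,\dots,R_m)$ is admissible.

Repeating this step for the indices $2,\dots,m$, we reach an admissible tuple with $Z\cap R_i=Z\setminus\{x^i\}$ for all $i$. The vertices $x^i$ are distinct, since otherwise one of the sets could be omitted without changing the intersection. Take $P=\operatorname{conv}Z$. □

**Lemma 2** *The number $h(n,k)$ is the supremum of $\operatorname{ex}(P)$ over all thin polytopes $P\subset\mathbb R^n$. It does not change if we allow only linear inequalities with integer coefficients, or if we allow arbitrary convex sets as constraints.*

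*Proof* Given a $k$-irreducible family of $m$ convex sets, apply Lemma 1 with $\mathcal W$ the family of chords. The set $K$ has no chord and contains all non-vertex integer points of $P$, so $P$ is thin. Each $x^i$ is congruent to a point of $K$, so $\operatorname{ex}(P)=m$.

Conversely, let $P$ be thin, with partition (2). Describe $P$ by linear inequalities with integer coefficients. For each $x\in X$ add one such inequality that is violated by $x$ and by no other integer point of $P$. The solution set is $K$, which has no chord. Deleting the inequality for $x$ admits $x$ and creates a chord. A minimal subsystem without $k$ collinear solutions therefore retains all $|X|$ added inequalities, and it is $k$-irreducible. □

## 3 The exact size of irreducible systems

We begin with the upper bounds. The encoding of a progression as a point of $\mathbb Z^{2n}$ is taken from [8].

**Theorem 1** *For all $n\ge1$ and $k\ge2$,*

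$$h(n,k)\le\min\{4^n-2^n,\ 2^{n+1}(k-1)^{n/2}\}.$$

*Proof* Let $P$ be thin, with partition (2). Write each chord in $P$ as $(a,b)$, where $b=a+sv$ and the first nonzero coordinate of $v$ is positive. The *type* of the chord is the class of $(a,v)$ modulo $2$.

Suppose that $(a,b)$ and $(a',b')$ have the same type. Then $(a+a')/2$ and $(b+b')/2$ are integer points of $P$ whose difference is $s$ times the nonzero integer vector $(v+v')/2$. They form a chord, so one of them belongs to $X$ and is a vertex. Hence

$$a=a'\in X\quad\text{or}\quad b=b'\in X. \tag{3}$$

For $x\in X$, consider the chord joining $x$ to the point $y\in K$ congruent to it. By (3), these $|X|$ chords have distinct types. None of them has $v\in2\mathbb Z^n$, because $(x+y)/2$ would then be a second point of $K$ in the class of $y$. Thus $|X|\le2^n(2^n-1)$.

For the second bound we show that at most two chords of $P$ have any given type. By (3), three distinct chords of one type would share a first endpoint or share a second endpoint. Their other endpoints $z_1,z_2,z_3$ would then be distinct and congruent modulo $2s$. The points $(z_1+z_2)/2$ and $(z_1+z_3)/2$ would form a chord with no vertex as an endpoint, which is impossible.

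So $P$ has at most $2\cdot4^n$ chords. If the class $r$ contains $t_r$ points of $X$, it contains $t_r(t_r+1)/2$ chords. Hence $\sum_rt_r^2\le4^{n+1}$, and the Cauchy–Schwarz inequality gives $|X|=\sum_rt_r\le2^{n+1}s^{n/2}$. Both bounds now follow from Lemma 2. □

To attain the first bound we need a chord of every type with $v\notin2\mathbb Z^n$. We use the directions $\mathbf 1_S$, $\emptyset\ne S\subseteq[n]$, which also occur in the extremal example for systems with one solution (see [1]). For each $S$ we place $2^n$ parallel chords at the vertices of a unimodular cube $Q_S$. The cubes must have bounded coordinates, and the chords of one direction must not cover the extreme endpoints of those of another. The following recursion achieves both.

Arrange $[n]$ in cyclic order, and let $S\subseteq[n]$ be nonempty. A *block* of $S$ is a maximal cyclic interval $B=(p,p+1,\dots,p+\ell)$ with $B\cap S=\{p\}$ that starts at $p$. We call $p$ its *head* and put $w_B=3^\ell$. The blocks of $S$ partition $[n]$. Define linear forms by

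$$t_i^S(x)=x_i\quad(i\in S),\qquad t_i^S(x)=3t_{i-1}^S(x)-x_i\quad(i\notin S).$$

For a block $B$ as above put

$$u_B(x)=t^S_{p+\ell}(x)=3^\ell x_p-\sum_{j=1}^{\ell}3^{\ell-j}x_{p+j}. \tag{4}$$

The negative coefficients in (4) have total absolute value $(w_B-1)/2$. List the blocks of $S$ in cyclic order as $B_1,\dots,B_r$, and put

$$u_S=u_{B_1}+\dots+u_{B_r},\qquad U_S=u_S(\mathbf 1_S)=w_{B_1}+\dots+w_{B_r}.$$

Consider the following $n$ forms:

- the forms $t_i^S$, where $i$ is not the last index of its block;
- the partial sums $u_{B_1}+\dots+u_{B_j}$, where $1\le j\le r$.

They are a coordinate system for $\mathbb Z^n$. Indeed, all the $t_i^S$ are integer combinations of them, and $x_i$ equals $t_i^S(x)$ or $3t^S_{i-1}(x)-t^S_i(x)$. Let $Q_S$ be the cube on which these $n$ forms lie in $[0,1]$, and let $Y_S=Q_S\cap\mathbb Z^n$ be its set of $2^n$ vertices. Every $y\in Y_S$ has the following properties.

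**(a)** $t_i^S(y)\in\{-1,0,1\}$ for all $i$, and $t_i^S(y)\in\{0,1\}$ if $i$ is not last in its block.

**(b)** $-1\le y_i\le1$ for $i\in S$, and $-1\le y_i\le4$ for $i\notin S$.

**(c)** $u_S(y)\in\{0,1\}$, and the sum of $u_B(y)$ over any cyclic interval of blocks of $S$ lies in $[-1,2]$.

Property (a) holds because each $u_B$ is a difference of consecutive partial sums, the empty sum included. Property (b) follows from (a), since for $i\notin S$ the index $i-1$ is not last in its block. For (c), a sum over a cyclic interval is a difference of two partial sums, increased by $u_S(y)$ if the interval wraps around.

Now let $s\ge14$, and put $\alpha=\lceil s/2\rceil+1$ and $\beta=\lfloor s/2\rfloor-1$. Then

$$\alpha+\beta=s,\qquad\beta\ge6,\qquad\beta+2\le\alpha\le\beta+3. \tag{5}$$

**Lemma 3** *Let $S,T\subseteq[n]$ be nonempty, let $y\in Y_T$, and put $x^+=y+\alpha\mathbf 1_T$ and $x^-=y-\beta\mathbf 1_T$. Then*

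$$u_S(x^+)>-\beta U_S,\qquad u_S(x^-)\le\alpha U_S. \tag{6}$$

*If $T\ne S$, then also*

$$u_S(x^+)\le\alpha U_S,\qquad u_S(x^-)>-\beta U_S. \tag{7}$$

*Proof* By (b),

$$x^+\in[-1,\alpha+1]^n,\qquad x^-\in[-\beta-1,4]^n. \tag{8}$$

For a block $B$ of $S$, it follows from (4), (5) and (8) that

$$u_B(x^+)\ge-w_B-(\alpha+1)\frac{w_B-1}2>-\frac{\alpha+3}2\,w_B\ge-\beta w_B,$$

$$u_B(x^-)\le4w_B+(\beta+1)\frac{w_B-1}2\le\frac{\beta+9}2\,w_B\le\alpha w_B.$$

Summing over the blocks gives (6).

Let $T\ne S$. For each block $B$ of $S$ put

$$D^+(B)=u_B(x^+)-\alpha w_B,\qquad D^-(B)=u_B(x^-)+\beta w_B.$$

We must show that $\sum_BD^+(B)\le0$ and $\sum_BD^-(B)>0$. Call $B$ *regular* if $B\cap T=B\cap S$. At least one block is irregular. Cut the cyclic sequence of blocks after each irregular one. Every resulting piece consists of some regular blocks, possibly none, followed by one irregular block. It suffices to show that each piece contributes at most $0$ to the first sum and at least $1$ to the second.

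A regular block $B$ with last index $i$ satisfies $D^+(B)=D^-(B)=u_B(y)=t_i^T(y)$. If it is followed by another regular block, then it is also a block of $T$. The last regular block of a piece is either a block of $T$ or a proper initial part of one, and in the latter case $t_i^T(y)\in\{0,1\}$ by (a). By (c), applied to $T$, the regular blocks of a piece contribute a total in $[-1,3]$ to each sum.

Now let $B$ be irregular, with head $p$. Let $i$ be the first index of $B$ at which $S$ and $T$ differ, and let $w\ge1$ be the absolute value of the coefficient of $x_i$ in (4). The coefficients of the later indices are negative and have total absolute value $(w-1)/2$. By (8), these later terms contribute at most $(w-1)/2$ to $u_B(x^+)$ and at least $-2(w-1)$ to $u_B(x^-)$.

If $i=p$, then $w=w_B$ and $x_p^+=x_p^-=y_p\in[-1,4]$. Hence

$$D^+(B)\le(4-\alpha)w+\frac{w-1}2,\qquad D^-(B)\ge(\beta-1)w-2(w-1).$$

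If $i\ne p$, then $i\in T$, and $S$ and $T$ agree on the part of $B$ before $i$. The terms of (4) before $i$ add up to $3w\,t^T_{i-1}(x)$. This expression equals $3w\,t^T_{i-1}(y)+\alpha w_B$ at $x^+$ and $3w\,t^T_{i-1}(y)-\beta w_B$ at $x^-$. Moreover $|t^T_{i-1}(y)|\le1$, $x_i^+\ge\alpha-1$ and $x_i^-\le1-\beta$. Hence

$$D^+(B)\le3w-(\alpha-1)w+\frac{w-1}2,\qquad D^-(B)\ge-3w+(\beta-1)w-2(w-1).$$

Since $\alpha\ge8$ and $\beta\ge6$, in both cases

$$D^+(B)\le-\Big(\alpha-\frac92\Big)w-\frac12\le-4,\qquad D^-(B)\ge(\beta-6)w+2\ge2.$$

Adding the contribution of the regular blocks proves (7). □

**Theorem 2** *If $n\ge1$ and $k\ge15$, then $h(n,k)=4^n-2^n$. This value is attained by a system of linear inequalities with integer coefficients.*

*Proof* Let $P$ be the convex hull of the endpoints of the chords

$$\{y-\beta\mathbf 1_S,\ y+\alpha\mathbf 1_S\},\qquad\emptyset\ne S\subseteq[n],\quad y\in Y_S. \tag{9}$$

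By (b), the coordinates of $y+\alpha\mathbf 1_S$ on $S$ are at least $7$, and those of $y-\beta\mathbf 1_S$ on $S$ are at most $-5$. All coordinates outside $S$ lie in $[-1,4]$. An endpoint therefore determines $S$ and $y$, and (9) is a list of $(2^n-1)2^n$ pairwise disjoint chords. We show that $P$ has no other chords and that it is thin.

Fix $S$. At the two points in (9), the form $u_S$ takes the values $-\beta U_S+u_S(y)$ and $\alpha U_S+u_S(y)$. Together with Lemma 3, this gives

$$-\beta U_S\le u_S(x)\le\alpha U_S+1\qquad(x\in P). \tag{10}$$

It also shows that the two bounds are attained exactly on the faces

$$F_S^-=\{y\in Q_S\mid u_S(y)=0\}-\beta\mathbf 1_S,\qquad F_S^+=\{y\in Q_S\mid u_S(y)=1\}+\alpha\mathbf 1_S.$$

These faces are integer translates of facets of the unimodular cube $Q_S$. All their integer points are therefore vertices of $P$.

Let $\{a,b\}$ be any chord in $P$, with $b=a+sv$. By (8) and convexity, every $x\in P$ satisfies

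$$|x_i|,\ |x_i-x_j|\le\max\{\alpha+2,\ \beta+5\}<s\qquad(i,j\in[n]).$$

Thus $|v_i|\le1$ and $|v_i-v_j|\le1$ for all $i,j$. After exchanging $a$ and $b$ if necessary, we have $v=\mathbf 1_S$ for some nonempty $S$.

Then $u_S(b)-u_S(a)=sU_S$, which is one less than the length of the interval in (10). Since $u_S$ is integer valued, either $a\in F_S^-$ or $b\in F_S^+$. In both cases the chord belongs to the list (9) and has a vertex of $P$ as an endpoint.

Hence $P$ is thin and $\operatorname{ex}(P)=4^n-2^n$. Lemma 2 and Theorem 1 complete the proof. □

For example, for $n=2$ and $k=15$ the polygon $P$ has the twelve vertices $(8,-1)$, $(9,2)$, $(9,8)$, $(8,9)$, $(2,9)$, $(-1,8)$, $(-5,3)$, $(-6,0)$, $(-6,-6)$, $(-5,-7)$, $(0,-6)$, $(3,-5)$.

**Corollary 1** *Let $\mathcal F$ be a finite family of convex sets in $\mathbb R^n$, and let $k\ge1$. If every $4^n-2^n$ or fewer members of $\mathcal F$ have $k$ collinear integer points in common, then so do all members of $\mathcal F$. For $k\ge15$, the number $4^n-2^n$ cannot be replaced by a smaller one in any dimension.*

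*Proof* For $k=1$ this follows from the Doignon–Bell–Scarf theorem, since $2^n\le4^n-2^n$. For $k\ge2$ use Lemma 2 and Theorems 1 and 2. □

In particular, if $\mathcal G$ is finite and nonempty, then some subsystem of (1) with at most $4^n-2^n$ constraints has a solution set with the same lattice diameter as $\mathcal G$.

## 4 Small numbers of collinear solutions

The polytope of Theorem 2 needs long chords. For shorter chords we use polytopes whose vertices lie in two parallel hyperplanes.

**Theorem 3** *For all $n\ge1$,*

$$h(n,4)\ge\frac{3^{n-1}}{4\sqrt n},\qquad h(n,k)\ge\frac{4^{n-1}}{4\sqrt n}\quad(k\ge5),\qquad h(n,k)\ge4^{n-1}\quad(k\ge7).$$

*Proof* The case $n=1$ is trivial, so let $N=n-1\ge1$. Let $I_0$ and $I_1$ be intervals with integer endpoints, of lengths at most $s-1$ and exactly $s-1$, respectively. For an integer point $a\in I_0^N$, let $\pi(a)$ be the unique integer point of $I_1^N$ congruent to $a$ modulo $s$. The map $\pi$ is injective. For a nonempty set $A\subseteq I_0^N\cap\mathbb Z^N$ put

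$$P=\operatorname{conv}\big((A\times\{0\})\cup(\pi(A)\times\{s\})\big).$$

Each section of $P$ with constant last coordinate lies in a box with sides at most $s-1$, and so contains no chord. The chords in $P$ are therefore the pairwise disjoint pairs $\{(a,0),(\pi(a),s)\}$ with

$$a\in\mathbb Z^N\cap\operatorname{conv}A,\qquad\pi(a)\in\operatorname{conv}\pi(A). \tag{11}$$

Suppose that, whenever (11) holds, $a$ is a vertex of $\operatorname{conv}A$ or $\pi(a)$ is a vertex of $\operatorname{conv}\pi(A)$. Then $P$ is thin, and Lemma 2 gives $h(n,k)\ge|A|$. We make two choices of $A$ with this property.

First let $s\ge3$, $q=\min\{s,4\}$, $I_0=[0,q-1]$ and $I_1=[2,s+1]$. In each coordinate, $\pi$ maps $0\mapsto s$, $1\mapsto s+1$, $2\mapsto2$ and, if $q=4$, $3\mapsto3$. Consider the convex functions

$$\varphi(a)=\sum_i\operatorname{dist}(a_i,[1,2]),\qquad\psi(b)=\sum_i\operatorname{dist}(b_i,[3,s]).$$

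A check of the four values shows that $\varphi(a)+\psi(\pi(a))=N$ for every integer point $a\in I_0^N$. Let $A$ be a largest level set of $\varphi$ on $I_0^N\cap\mathbb Z^N$, say the one with $\varphi=j$. If (11) holds, convexity gives $\varphi(a)\le j$ and $\psi(\pi(a))\le N-j$. Both are then equalities, so $a\in A$.

Every $b\in\pi(A)$ has exactly $N-j$ coordinates in $\{2,s+1\}$, and its other coordinates lie in $\{3,s\}$. Thus $\pi(A)$ lies on a sphere centered at $\frac{s+3}2\mathbf 1_{[N]}$, and all its points are vertices of its convex hull. For a uniformly random $a$, the value $\varphi(a)$ is binomial with variance at most $N/4$. By Chebyshev's inequality, at least three quarters of the points $a$ have one of at most $2\sqrt N+1\le3\sqrt n$ values of $\varphi$. Hence $|A|\ge q^N/(4\sqrt n)$, which proves the first two bounds.

Next let $s\ge6$, $I_0=[0,5]$ and $I_1=[3,s+2]$. Each integer point $a\in I_0^N$ is given by a unique pair $(S,y)$, with $S\subseteq[N]$ and $y\in\{-1,0,1\}^N$, through

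$$a_i=1+y_i\quad(i\in S),\qquad a_i=4-y_i\quad(i\notin S).$$

Put $b=\pi(a)=a+s\mathbf 1_S$ and $\sigma=\sum_iy_i$. Then

$$\sum_i\Big|a_i-\frac52\Big|=\frac{3N}2-\sigma,\qquad\sum_i\Big|b_i-\frac{s+5}2\Big|=\frac{(s-3)N}2+\sigma. \tag{12}$$

No term of these sums vanishes, and in each sum the signs inside the absolute values determine $S$.

Let $A$ consist of the $4^N$ points for which $S$ is arbitrary and all partial sums $y_1+\dots+y_j$ lie in $\{0,1\}$. For fixed $S$ these points are the vertices of a unimodular cube. If $a$ satisfies (11), then convexity and (12) give $\sigma\in\{0,1\}$.

Suppose that $\sigma=0$. Replace the absolute values in the first sum of (12) by their signs at $a$. The resulting affine function is at most $3N/2$ on $A$, with equality exactly at the points that have the same $S$ as $a$ and $\sigma=0$. It takes this value at $a$. So $a$ lies in a face of $\operatorname{conv}A$ that is a facet of a unimodular cube, and $a$ is a vertex. If $\sigma=1$, the same argument with the second sum shows that $b$ is a vertex of $\operatorname{conv}\pi(A)$. □

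For $k=3$, the system in [8] is built around the unit cube of $\mathbb Z^n$ and has $n2^n$ constraints. We obtain exponentially more by passing to a sublattice defined by a random binary linear code.

**Theorem 4** *For all $n\ge1$,*

$$h(n,3)\ge\frac1{16(n+1)}\Big(\frac94\Big)^n-2^n.$$

*Proof* Let $\mathcal C\subseteq\mathbb F_2^n$ be a linear subspace, whose elements we identify with their supports. Put $L=\{x\in\mathbb Z^n\mid x\bmod2\in\mathcal C\}$. This is a lattice of rank $n$, so we may apply Lemma 2 with $L$ in place of $\mathbb Z^n$. Chords are then pairs of points of $L$ that are congruent modulo $2L$.

Call $F\subseteq[n]$ *heavy* if $|F\cap c|\ge|c|/2$ for some nonzero $c\in\mathcal C$. Let $\mathcal E$ be the family of subsets of $[n]$ that do not contain two disjoint heavy sets. For $x\in\{-1,0,1,2\}^n$ put $E(x)=\{i\mid x_i\in\{-1,2\}\}$. The map $x\mapsto(x\bmod2,E(x))$ is a bijection onto $\mathbb F_2^n\times2^{[n]}$. Hence the set

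$$V=\{x\in L\cap\{-1,0,1,2\}^n\mid E(x)\in\mathcal E\}$$

has $|\mathcal C|\,|\mathcal E|$ elements. Let $P=\operatorname{conv}V$.

We claim that $E(z)$ is not heavy when $z\in P\cap L$ is not a vertex. Write $z=\sum_j\lambda_jx^j$ as a convex combination, with $\lambda_j>0$ and $x^j\in V\setminus\{z\}$. Every $x^j$ agrees with $z$ on $E(z)$. For $i\notin E(z)$ put

$$\delta_{ji}=-x_i^j\ \text{ if } z_i=0,\qquad\delta_{ji}=x_i^j-1\ \text{ if } z_i=1.$$

Then $\delta_{ji}\in\{1,0,-1,-2\}$ and $\sum_j\lambda_j\delta_{ji}=0$. Hence some $j$ satisfies $\sum_i\delta_{ji}\ge0$.

For this $j$, the set $F=\{i\mid\delta_{ji}=1\}$ is nonempty because $x^j\ne z$. It is at least as large as $F'=\{i\mid\delta_{ji}=-1\}$. Since $F\cup F'$ is the support of $(x^j-z)\bmod2\in\mathcal C$, the set $F$ is heavy. Now $F$ and $E(z)$ are disjoint subsets of $E(x^j)\in\mathcal E$, and the claim follows.

If $z,z'\in P\cap L$ form a chord, then $(z-z')/2$ is a nonzero vector of $L$ with entries $0,\pm1$. Its support is $E(z)\triangle E(z')$, which is therefore a nonzero element of $\mathcal C$. So $E(z)$ or $E(z')$ is heavy, and by the claim $z$ or $z'$ is a vertex. Thus $P$ is thin, and

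$$h(n,3)\ge|\mathcal C|\,|\mathcal E|-2^n. \tag{13}$$

It remains to choose $\mathcal C$. Fix $d\in\{0,\dots,n\}$, put $M_d=4^d(8/7)^{n-d}$, and choose an integer $r$ with $2M_d\le2^r<4M_d$. Let $\mathcal C$ be the kernel of a uniformly random $r\times n$ matrix over $\mathbb F_2$. Then $|\mathcal C|\ge2^{n-r}$.

Fix $E\subseteq[n]$ with $|E|=d$. If $E\notin\mathcal E$, then there are nonzero $c_1,c_2\in\mathcal C$ with $|c_1|+|c_2|\le2|(c_1\cup c_2)\cap E|$. This inequality is equivalent to

$$|c_1\setminus E|+|c_2\setminus E|\le|(c_1\triangle c_2)\cap E|. \tag{14}$$

The number of pairs of subsets of $[n]$ that satisfy (14) is at most

$$\sum_{c_1,c_2\subseteq[n]}7^{\,|(c_1\triangle c_2)\cap E|-|c_1\setminus E|-|c_2\setminus E|}=16^d\Big(\frac87\Big)^{2(n-d)}=M_d^2 .$$

Two distinct nonzero vectors both lie in $\mathcal C$ with probability $4^{-r}$. If $c_1=c_2$, then (14) forces $c_1\subseteq E$, and each nonzero such vector lies in $\mathcal C$ with probability $2^{-r}$. Therefore

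$$\Pr(E\notin\mathcal E)\le M_d^2\,4^{-r}+2^{d-r}\le\frac14+\frac12 .$$

So some choice of $\mathcal C$ has $|\mathcal E|\ge\frac14\binom nd$, and for this choice $|\mathcal C|\,|\mathcal E|\ge2^n\binom nd/(16M_d)$. Finally,

$$\sum_{d=0}^n\binom ndM_d^{-1}=\Big(\frac14+\frac78\Big)^n=\Big(\frac98\Big)^n.$$

Choosing the $d$ that gives the largest term and applying (13) completes the proof. □

**Corollary 2** *For fixed $k\ge1$, the sequence $h(n,k)^{1/n}$ tends to $4$ if and only if $k\ge5$. For $k=3$ its limit points lie in $[9/4,\,2\sqrt2]$, and for $k=4$ they lie in $[3,\,2\sqrt3]$.*

*Proof* Combine $h(n,1)=2^n$ with Theorems 1, 3 and 4. □

## 5 Necessary constraints and collinear solutions

Let $g(n,k)$ be the largest number of necessary constraints in a system (1) that has no $k$ collinear solutions. In this notation, the bound of [11, Theorem 5] is $(k+1)^n$.

**Theorem 5** *For all $n\ge1$ and $k\ge2$,*

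$$\max\Big\{h(n,k),\ \frac{(k-1)^{n-2}}n\Big\}\le g(n,k)\le(k-1)^n+h(n,k).$$

*In particular, a system with more than $(k-1)^n+4^n-2^n$ necessary constraints has $k$ collinear solutions, and $g(n,k)^{1/n}\to k-1$ as $n\to\infty$ for every fixed $k\ge5$.*

*Proof* Suppose that (1) has no $k$ collinear solutions. Deleting unnecessary constraints one at a time preserves $\mathcal G$, and the necessary constraints remain necessary. We may thus assume that all $m$ constraints are necessary. Apply Lemma 1 with $\mathcal W$ the family of singletons $\{z\}$, $z\in\mathbb Z^n\setminus\mathcal G$. We obtain a polytope $P$ with at least $m$ vertices, all of whose non-vertex integer points lie in $\mathcal G$. Since $\mathcal G$ has no chord, $P$ is thin. By Lemma 2,

$$m\le|P\cap\mathbb Z^n|=\nu(P)+\operatorname{ex}(P)\le s^n+h(n,k).$$

Every constraint of a $k$-irreducible system is necessary, so $g(n,k)\ge h(n,k)$.

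For the other lower bound we use the sphere argument of Behrend [5]. The squared Euclidean norm takes at most $ns^2$ values on $\{0,\dots,s-1\}^n$. Hence some sphere contains a subset $X$ of this grid with $|X|\ge s^{n-2}/n$. The polytope $\operatorname{conv}X$ has vertex set $X$ and contains no chord. To a linear description of this polytope add, for each $x\in X$, an inequality that cuts off $x$ and no other integer point of the polytope. All $|X|$ added inequalities are necessary.

The final assertions follow from these bounds and Theorem 1. □

*Remark* Some restriction on $k$ is needed in both Theorem 2 and the last assertion of Theorem 5. By Theorem 4, all limit points of $g(n,3)^{1/n}$ are at least $9/4$, and so exceed $k-1=2$.

Also $h(2,5)<12$, although $h(n,5)$ has growth rate $4$. Indeed, a convex lattice polygon with twelve vertices has area at least $24$ [14]. By Pick's formula it contains at least $19$ non-vertex integer points, whereas a thin polygon for $k=5$ contains at most $16$.

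Thus the least $k_0$ such that $h(n,k)=4^n-2^n$ for all $n$ and all $k\ge k_0$ satisfies $6\le k_0\le15$. We have not determined $k_0$, nor the exact growth rates for $k=3$ and $k=4$.
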